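\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amssymb,amsfonts,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\DD}{\mathcal{D}}
\DeclareMathOperator{\rank}{rank}

\title[Unlabeled Sensing with Missing Entries and Outliers]{Unlabeled Sensing with Missing Entries and Outliers for Rational Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{unlabeled sensing, power sums, determinantal system, $2$-adic valuation, Mason--Stothers theorem}

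\begin{document}

\begin{abstract}
We study the recovery of $x$ from a shuffled list of the entries of $Ax$ in which $a$ entries are missing, $b\leqslant a$ entries are spurious, and the rest are exact. Let $A$ be any rational $m\times n$ matrix in which every $m-a$ rows have rank $n$. We show that the first $a+b+O(2^n\log m)$ power sums of the list define a determinantal system that contains all solutions and has at most $(b+1)^n(a+O(2^n\log m))^n$ complex roots. The proof rests on a $2$-adic analogue of the Mason--Stothers theorem. For fixed $n$ and integer data of polylogarithmic bit size, a randomized algorithm finds all solutions in time $(a+1)^n(b+1)^n\,m\,(\log m)^{O(1)}$. For fixed $n$ and $a\geqslant\log m$ the root bound is optimal up to a constant factor, and for even $n$ the term $2^n\log m$ in the number of power sums has the right order. Under the randomized Strong Exponential Time Hypothesis, the exponent of $a+1$ in the running time cannot be lowered below $n-2$, even for deciding whether a solution exists.
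\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Let $A$ be an $m\times n$ matrix with $m\geqslant n\geqslant1$, and let $y$ be a vector of length $s\leqslant m$. The \emph{unlabeled sensing problem} \cite{UHV} is to find the vectors $\xi$ such that $y$ consists of $s$ entries of $A\xi$, in some order. In applications such as point set registration, $y$ may also contain entries unrelated to $A\xi$ \cite{TP}. We therefore fix an integer $0\leqslant b\leqslant s$, put
\[
a=m-s+b\geqslant b,
\]
and call $\xi\in\CC^n$ a \emph{solution} if $A\xi$ and $y$ agree up to order after deleting $a$ entries of $A\xi$ (the \emph{missing entries}) and $b$ entries of $y$ (the \emph{outliers}). The problem of \cite{UHV} is the case $b=0$.

For complete data, that is $a=b=0$, Song, Choi and Shi \cite{SCS} eliminated the permutation with the power sums $p_k(y)=\sum_jy_j^k$. Every solution is a root of
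\[
q_k(x)=p_k(Ax)-p_k(y),\qquad k=1,2,\dots.
\]
Tsakiris et al.\ \cite{TPCKSC} proved that $q_1,\dots,q_n$ have at most $n!$ common roots if $A$ is generic. Liang, Lu, Tsakiris and Zhi \cite{LLTZ} proved that $q_1,\dots,q_{n+1}$ have exactly one if $y$ is moreover a permutation of a generic vector in the column space of $A$. They proposed to compute this root by Gr\"obner bases or by moment matrix completion. The appeal of the method is that the size of the polynomial system does not grow with $m$.

A single missing entry invalidates the equations $q_k=0$, and the results of \cite{SCS,TPCKSC,LLTZ} concern only $s=m$. For $s<m$, uniqueness is known when $A$ is generic, $b=0$ and $s\geqslant2n$ \cite{UHV}, and \cite{TP} gives algorithms based on random sampling and on branch and bound. Trying all matchings of $n$ rows with $n$ entries of $y$ takes time $m^{\Theta(n)}$ when $s$ is close to $m$. The algorithms of \cite{Elhami,HSS} for arbitrary matrices have bounds of the same form already for complete data. The lattice algorithm of \cite{HSS} runs in polynomial time, but it is an average-case result for Gaussian matrices and complete data. When $n$ is part of the input, the problem is NP-hard \cite{PWC,HSS}. This leads to the following question.

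\begin{problem}
Can power sums solve the unlabeled sensing problem for $s<m$, with outliers and without a genericity assumption, at a cost governed by the number of errors rather than by $m$?
\end{problem}

We answer it for rational matrices. Write $\ell_i(x)$ for the $i$-th entry of $Ax$, and define polynomials $c_k(x)$ by
\begin{equation}\label{eq:c}
\sum_{k\geqslant0}c_k(x)t^k=\frac{\prod_{i=1}^m(1-\ell_i(x)t)}{\prod_{j=1}^s(1-y_jt)}
=\exp\Big(-\sum_{k\geqslant1}\frac{q_k(x)}{k}t^k\Big).
\end{equation}
The Toeplitz matrix
\[
T_K(x)=\big(c_{k-j}(x)\big)_{a<k\leqslant K,\ 0\leqslant j\leqslant b}
\]
has $b+1$ columns and depends on $y$ only through $p_1(y),\dots,p_K(y)$. We consider the system
\begin{equation}\label{eq:Q}
Q_K^{a,b}=\{\rank T_K(x)\leqslant b\}.
\end{equation}
For $b=0$ it reads $c_{a+1}=\dots=c_K=0$. For $a=b=0$ it is equivalent to $q_1=\dots=q_K=0$.

\begin{example}
Let $Ax=(x_1,\,x_2,\,x_1+x_2,\,x_1-x_2)$ and $y=(1,2,3)$, with $a=1$ and $b=0$. The solutions are $(1,2)$, $(2,1)$, $(2,-1)$, $(3,1)$ and $(3,2)$. None of them is a root of $q_1=3x_1+x_2-6$, which takes the value of the missing entry. All of them are roots of
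\[
c_2=\tfrac12(q_1^2-q_2)=3x_1^2+3x_1x_2-x_2^2-18x_1-6x_2+25.
\]
\end{example}

Throughout the paper we put
\[
\lambda=\lfloor\log_2m\rfloor+2,\qquad \gamma=(2^{n+1}+2)\lambda .
\]
Our first theorem says that each error costs one power sum, and that $\gamma$ further power sums replace genericity.

\begin{theorem}\label{thm:1}
Let $A\in\QQ^{m\times n}$ be such that every $m-a$ of its rows have rank $n$, and let $K=a+b+\gamma$. For every $y\in\CC^s$, all solutions are roots of $Q_K^{a,b}$, and $Q_K^{a,b}$ has at most
\[
(b+1)^n(a+\gamma)^n
\]
roots in $\CC^n$.
\end{theorem}

\begin{remark}
Neither hypothesis can be dropped. If some $m-a$ rows have rank less than $n$, then $y=0$ has infinitely many solutions. If the rows of $A$ are the vertices of a regular $m$-gon centered at $0\in\RR^2$, then every $y=A\xi\neq0$ has at least $m$ solutions with $a=b=0$.
\end{remark}

The second theorem shows that, for fixed $n$ and entries of polylogarithmic bit size, the solutions can be found in about $m$ times as many steps as this root bound. Time is counted in bit operations.

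\begin{theorem}\label{thm:2}
Let $A\in\ZZ^{m\times n}$ and $y\in\ZZ^s$. Let $L\geqslant2$ be an integer such that $m$ and the absolute values of all entries are less than $2^L$.
\begin{enumerate}[\upshape(i)]
\item If every $m-a$ rows of $A$ have rank $n$, a deterministic algorithm lists all solutions in time $m\,(a+\gamma)^{O(n)}L^{O(1)}$.
\item With no assumption on ranks, a randomized algorithm running in time
\[
(a+1)^n(b+1)^n\,m\,(2^nL)^{O(n)}
\]
lists affine subspaces consisting of solutions. With probability at least $1-2^{-L}$, their union is the whole solution set.
\end{enumerate}
\end{theorem}

We know of no earlier bound for $s<m$, on the number of solutions or on the running time, in which $m-s$ takes the place of $m$ for arbitrary rational matrices. Both bounds in Theorem \ref{thm:1} are close to optimal.

\begin{theorem}\label{thm:3}
\hfill
\begin{enumerate}[\upshape(i)]
\item If $m\geqslant n+a$, there are integer $A$ and $y$ satisfying the hypotheses of Theorem \ref{thm:1} with at least $n!\binom{n+a}{n}\binom{n+b}{n}$ solutions.
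\item Let $n$ be even, $K\geqslant2$ and $m\geqslant2n^2K^5\,2^{K/(2^n-1)}$. There is a matrix $A\in\ZZ^{m\times n}$ of rank $n$ such that $Q_K^{0,0}$ has infinitely many complex roots for $y=0$.
\end{enumerate}
\end{theorem}

Fix $n$. By (i), the root bound is optimal up to a constant factor when $a\geqslant\log m$. When $b=0$ and $a/\log m\to\infty$, the largest number of solutions under the hypotheses of Theorem \ref{thm:1} is $(1+o(1))(m-s)^n$. By (ii), for even $n$ the number $\gamma\sim(2^{n+1}+2)\log_2m$ cannot be replaced by less than $(2^n-1-o(1))\log_2m$. Proposition \ref{prop:seth} gives a conditional lower bound on the running time.

Several ingredients have precedents. The quotient \eqref{eq:c} is the one used for set reconciliation by Minsky, Trachtenberg and Zippel \cite{MTZ}. Our main argument imitates the Wronskian proof of the Mason--Stothers theorem \cite{Stothers,Mason}, with a differential equation that holds only modulo a power of $2$. The fact that many vanishing power sums of $p$-adic integers force exponentially many terms is due to Arkhipov and Karatsuba \cite{AK}; see also \cite{LM}, and \cite{MSS} for related recent work on rational designs.

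\subsection*{Structure of the paper}
Section \ref{sec:proof} proves Theorem \ref{thm:1}, and Section \ref{sec:sharp} proves Theorem \ref{thm:3}. Section \ref{sec:alg} presents the two algorithms, their analysis and the lower bound on the running time.

\section{Proof of Theorem \ref{thm:1}}\label{sec:proof}

The main point is that $Q_K^{a,b}$ has no root at infinity. This follows from a statement about polynomials in one variable.

\begin{theorem}\label{thm:gap}
Let $z_1,\dots,z_m\in\CC$ span a $\QQ$-vector space of dimension at most $n$, and let $f=\prod_{i=1}^m(1-z_it)$. Let $R,S\in\CC[t]$ satisfy $R\neq0$, $\deg R\leqslant b\leqslant m$ and $\deg S\leqslant a$. If $t^{a+b+\gamma+1}$ divides $Rf-S$, then $Rf=S$.
\end{theorem}

The classical Wronskian argument gives this conclusion with $\gamma$ replaced by the number of distinct $z_i$, which may be $m$. Theorem \ref{thm:gap} says that $f$ behaves as if it had only $\gamma$ distinct roots.

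\subsection{The polynomial $f$ almost satisfies a small differential equation}

Let $\CC_2$ be the completion of an algebraic closure of $\QQ_2$. Let $v$ be its valuation, with $v(2)=1$ and value group $\QQ$, and let $\OO$ be its valuation ring. For a polynomial $U$, let $v(U)$ be the least valuation of a coefficient. By Gauss's lemma, $v(UV)=v(U)+v(V)$. Congruences are taken in $\OO[t]$, and we write $\theta=t\,d/dt$.

\begin{lemma}\label{lem:ode}
Let $z_1,\dots,z_m\in\CC_2$ span a $\QQ$-vector space of dimension at most $n$. Let $f$ be a scalar multiple of $\prod_i(1-z_it)$ with $v(f)=0$. There are $P,P_1\in\OO[t]$ of degree at most $\gamma$ such that $v(P)=0$ and
\[
P\,\theta f\equiv P_1f\pmod{2^\lambda}.
\]
\end{lemma}

\begin{proof}
Write $f=\prod_if_i$ with $f_i=\alpha_i(1-z_it)$ and $v(\alpha_i)=\max(0,-v(z_i))$, so that $v(f_i)=0$. We claim that, up to unit factors, the $f_i$ fall into at most $2^n+1$ classes modulo $\sqrt2$.

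If $v(z_i)<-1/2$, then $f_i$ is congruent to a unit multiple of $t$. The remaining $z_i$ generate a free abelian group $M$ of rank at most $n$, all of whose elements have valuation at least $-1/2$. It has at most $2^n$ cosets modulo $2M$. If $z_i-z_j\in2M$, then $v(z_i-z_j)\geqslant1/2$. Hence $v(\alpha_i)=v(\alpha_j)$, and
\[
f_i-(\alpha_i/\alpha_j)f_j=\alpha_i(z_j-z_i)t\equiv0\pmod{\sqrt2}.
\]
This proves the claim.

Choose one $f_j$ from each class, and let $P$ be the product of their $2\lambda$-th powers. Then $v(P)=0$ and $\deg P\leqslant\gamma$. The representative of the class of $f_i$ has the form $uf_i+\sqrt2\,g$, where $u$ is a unit and $g\in\OO[t]$ has degree at most $1$. Expanding its $2\lambda$-th power gives $P\equiv f_iE_i\pmod{2^\lambda}$ for some $E_i\in\OO[t]$ of degree at most $\gamma-1$. Therefore
\[
P\,\theta f=\sum_iP\,\theta f_i\prod_{j\neq i}f_j\equiv f\sum_iE_i\,\theta f_i\pmod{2^\lambda},
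\]
and we take $P_1=\sum_iE_i\,\theta f_i$.
\end{proof}

The next lemma shows that a Wronskian cannot be divisible by a large power of $2$.

\begin{lemma}\label{lem:wr}
Let $U,V\in\OO[t]$ satisfy $v(U)=v(V)=0$. Suppose that their reductions modulo the maximal ideal of $\OO$ have degrees $d\neq d'$. Then $v(V\theta U-U\theta V)\leqslant v(d-d')$.
\end{lemma}

\begin{proof}
For $\varepsilon>0$ put $v_\varepsilon(\sum_iu_it^i)=\min_i(v(u_i)-i\varepsilon)$. We work in the completion of $\CC_2[t,t^{-1}]$ for $v_\varepsilon$. If $\varepsilon$ is small, the minimum for $U$ is attained only at $i=d$. Thus $U=u_dt^d(1+U_0)$ with $v_\varepsilon(U_0)>0$. It follows that $U$ is invertible, that $v_\varepsilon(U^{-1})=-v_\varepsilon(U)$, and that
\[
\frac{\theta U}{U}=d+\sum_{k\geqslant0}(-1)^kU_0^k\,\theta U_0 .
\]
Each term $U_0^k\,\theta U_0=\theta(U_0^{k+1})/(k+1)$ has constant coefficient zero. The same reasoning applies to $V$, so $\theta U/U-\theta V/V$ has constant coefficient $d-d'$. Hence
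\[
v(d-d')\geqslant v_\varepsilon\Big(\frac{\theta U}{U}-\frac{\theta V}{V}\Big)\geqslant v_\varepsilon(V\theta U-U\theta V)-v_\varepsilon(U)-v_\varepsilon(V).
\]
Now let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Suppose that $H=Rf-S$ is nonzero. All its terms have degree greater than $a+b+\gamma$, so they are terms of $Rf$, and $\deg H\leqslant m+b\leqslant2m$. We also have $S\neq0$, because $Rf$ has a nonzero term of degree at most $b$. The $z_i$ and the coefficients of $R$ and $S$ generate a finitely generated extension of $\QQ$, which we embed in $\CC_2$.

We first rescale. Write $H=\sum_jH_jt^j$ and $S=\sum_iS_it^i$. The function
\[
\rho\mapsto\min_j\big(v(H_j)+j\rho\big)-\min_i\big(v(S_i)+i\rho\big)
\]
is continuous and piecewise linear, with rational coefficients and slopes at least $1$. So it has a rational zero $\rho$. Replace $t$ by $\beta t$, where $v(\beta)=\rho$. This multiplies all $z_i$ by $\beta$, preserves the dimension of their span, and achieves $v(H)=v(S)$. After multiplying $R,S,H$ by a constant we have $v(H)=v(S)=0$. Since $S$ and $H$ have no monomial in common, $v(Rf)=0$. Moving a constant factor from $f$ to $R$, we obtain
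\[
Rf=S+H,\qquad v(R)=v(f)=v(S)=v(H)=0 .
\]

Take $P,P_1$ from Lemma \ref{lem:ode} and put $\Delta=P\,\theta f-P_1f$, so that $\Delta\equiv0\pmod{2^\lambda}$. Define a linear operator by
\[
\DD(Y)=P\,(R\,\theta Y-Y\theta R)-P_1RY .
\]
Direct expansion gives
\begin{equation}\label{eq:id}
f\,\DD(Y)=P\,\big(Rf\,\theta Y-Y\theta(Rf)\big)+RY\Delta .
\end{equation}
Taking $Y=Rf$ we find
\[
\DD(S)+\DD(H)=\DD(Rf)=R^2\Delta\equiv0\pmod{2^\lambda}.
\]
The polynomial $\DD(S)$ has degree at most $a+b+\gamma$, while $\DD(H)$ is divisible by $t^{a+b+\gamma+1}$. Hence $\DD(S)\equiv0\pmod{2^\lambda}$. Now take $Y=S$ in \eqref{eq:id}. Since $v(P)=0$, we get
\[
H\theta S-S\theta H=Rf\,\theta S-S\theta(Rf)\equiv0\pmod{2^\lambda}.
\]
On the other hand, the reductions of $S$ and $H$ have degrees $d\leqslant a<d'\leqslant2m$. Lemma \ref{lem:wr} gives $v(H\theta S-S\theta H)\leqslant\log_2(2m)<\lambda$, a contradiction.
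\end{proof}

\subsection{The system $Q_K^{a,b}$ is zero-dimensional}\label{sec:zero}

Let $g_1,\dots,g_N\in\CC[x_1,\dots,x_n]$ satisfy $\deg g_i\leqslant d_i$, where $1\leqslant d_i\leqslant d$. Let $\bar g_i$ be the homogeneous part of $g_i$ of degree $d_i$. We say that the system has \emph{no root at infinity} if $0$ is the only common zero of the $\bar g_i$. The following form of the bounds of B\'ezout and Macaulay is standard.

\begin{lemma}\label{lem:bez}
A system with no root at infinity has at most $d^n$ roots, and the ideal $(\bar g_1,\dots,\bar g_N)$ contains all forms of degree $n(d-1)+1$.
\end{lemma}

\begin{proof}
The forms $x_j^{d-d_i}\bar g_i$ have degree $d$ and no common zero in $\mathbb{P}^{n-1}$. So $n$ generic linear combinations of them form a regular sequence. The quotient by this sequence has Hilbert series $(1+t+\dots+t^{d-1})^n$, which gives the second assertion. By induction on the degree, a monomial basis of this quotient spans $\CC[x]/(g_1,\dots,g_N)$. Thus the latter has dimension at most $d^n$.
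\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Let $\xi$ be a solution. After cancelling the matched entries, the series \eqref{eq:c} at $x=\xi$ equals $S/R$ with $\deg S\leqslant a$, $\deg R\leqslant b$ and $R(0)=1$. Write $R=\sum_jr_jt^j$. Then $\sum_jr_jc_{k-j}(\xi)=0$ for all $k>a$, so $\rank T_K(\xi)\leqslant b$.

The polynomial $c_k$ has degree at most $k$. Its homogeneous part $\bar c_k$ of degree $k$ is the coefficient of $t^k$ in $\prod_i(1-(Ax)_it)$. Therefore the maximal minor of $T_K$ on the rows $k_0<\dots<k_b$ has degree at most
\[
\sum_{j=0}^b(k_j-j)\leqslant(b+1)(K-b)=(b+1)(a+\gamma).
\]
Its homogeneous part of degree $\sum_j(k_j-j)$ is the corresponding minor of $\bar T_K=(\bar c_{k-j})$.

Suppose that $\bar T_K(\xi)$ has a nonzero kernel vector $(r_0,\dots,r_b)$ for some $\xi\in\CC^n$. Put $z=A\xi$, $f=\prod_i(1-z_it)$ and $R=\sum_jr_jt^j$. The coefficients of $Rf$ in degrees $a+1,\dots,K$ vanish. Thus $t^{K+1}$ divides $Rf-S$, where $S$ is the truncation of $Rf$ to degree $a$. Since $A$ is rational, all $z_i$ lie in $\QQ\xi_1+\dots+\QQ\xi_n$. Theorem \ref{thm:gap} gives $Rf=S$, so $\deg f\leqslant a$. Then at least $m-a$ entries of $A\xi$ vanish, and $\xi=0$ by hypothesis. We have shown that
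\begin{equation}\label{eq:full}
\rank\bar T_K(\xi)=b+1\qquad\text{for all }\xi\neq0 .
\end{equation}
So the maximal minors of $T_K$ have no root at infinity, and Lemma \ref{lem:bez} applies.
\end{proof}

\begin{remark}\label{rem:affine}
The proof is unchanged if $\ell_i(x)$ is $(Ax)_i$ plus a constant, because the $\bar c_k$ do not involve these constants. We use this in Section \ref{sec:alg}.
\end{remark}

\section{Proof of Theorem \ref{thm:3}}\label{sec:sharp}

\subsection{The root bound is sharp}

Let $y$ consist of $1,2,\dots,n+b$ and $m-n-a$ zeros. Let $A$ consist of $m-n-a$ zero rows and $n+a$ further integer rows. We choose the latter so that any $n$ of them are independent, and so that no $n+1$ of the corresponding forms take values in $\{1,\dots,n+b\}$ at the same point. This is possible, since it only requires finitely many nonzero determinants not to vanish.

Every $m-a$ rows of $A$ then have rank $n$. Each matching of $n$ nonzero rows with $n$ nonzero entries of $y$ determines a solution, and different matchings determine different solutions. This proves part (i).

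\subsection{The number of power sums is sharp}

Let $n$ be even and $K\geqslant2$. By the Chinese remainder theorem there is a monic integer polynomial of degree $n$ that is irreducible modulo every prime $p\leqslant K$. After adding a large multiple of the product of these primes, it has no real root. Let $\omega$ be a root and $F=\QQ(\omega)$. Then $F\otimes\RR\cong\CC^{n/2}$, and for $p\leqslant K$ the algebra $F\otimes\QQ_p$ is the unramified extension of $\QQ_p$ of degree $n$.

Call a list $z$ of elements of a ring \emph{good} if $p_1(z)=\dots=p_K(z)=0$ and some $K$ of its entries have invertible pairwise differences.

\begin{lemma}\label{lem:local}
The ring $F\otimes\RR$ and each ring $F\otimes\QQ_p$ contain a good list of length at most $K^5\,2^{K/(2^n-1)}$.
\end{lemma}

\begin{proof}
For $F\otimes\RR$, take the $(K+1)$-th roots of unity, embedded diagonally.

Let $p>K$. By the Chevalley--Warning theorem, $p_1,\dots,p_K$ have a nonzero common zero over $\FF_p$ in $K(K+1)/2+1$ variables. Concatenating its multiples by $1,\dots,K$ gives a good list in $\FF_p$ of length at most $K^5$. The Jacobian matrix has a maximal minor equal to $K!$ times a nonzero Vandermonde determinant. By Hensel's lemma the list lifts to a good list in $\ZZ_p\subset F\otimes\QQ_p$.

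Let $p\leqslant K$ and $q=p^n$, and let $v_p$ be the valuation of $F\otimes\QQ_p$ with $v_p(p)=1$. Choose representatives $\delta_0=0,\delta_1,\dots,\delta_{q-1}$ of the residue field. For $0\leqslant j<K$ with base-$q$ expansion $j=\sum_rj_rq^r$, put $u_j=\sum_r\delta_{j_r}p^r$. For $i\neq j$, the number $v_p(u_i-u_j)$ is the largest $r$ such that $q^r$ divides $i-j$. It is at most $h=\lfloor\log_qK\rfloor$. Moreover, $U(T)=\prod_j(T-u_j)$ satisfies
\[
v_p(U'(u_j))\leqslant\sum_{r\geqslant1}\frac{K-1}{q^r}\leqslant\frac{K}{q-1}.
\]

Put $e=\lfloor K/(q-1)\rfloor+h+2$, $\mu=p^{\,e+\lfloor\log_pK\rfloor}$ and $g(t)=\prod_j(1-u_jt)$. The coefficients $\binom{\mu}{k}$ with $1\leqslant k\leqslant K$ are divisible by $p^e$, so $g^\mu\equiv1$ modulo $(p^e,t^{K+1})$. Let $\tilde g$ be the truncation of the power series $g^{1-\mu}$ to degree $K$. Then $\tilde U(T)=T^K\tilde g(1/T)$ is monic and congruent to $U$ modulo $p^e$. For every $j$ it follows that
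\[
\frac{\tilde U(u_j+p^{h+1}T)}{p^{h+1}U'(u_j)}\equiv T\prod_{i\neq j}\Big(1+\frac{p^{h+1}T}{u_j-u_i}\Big)\equiv T\pmod p .
\]
By Hensel's lemma, $\tilde U$ has a root $\tilde u_j\equiv u_j\pmod{p^{h+1}}$. These $K$ roots are distinct, so $\tilde g=\prod_j(1-\tilde u_jt)$.

Take each $\tilde u_j$ once and each $u_j$ exactly $\mu-1$ times. This list is good, because $\tilde g\,g^{\mu-1}\equiv1\pmod{t^{K+1}}$. Its length is $K\mu\leqslant K^5p^{K/(p^n-1)}$. Finally, $(\log p)/(p^n-1)$ decreases with $p$.
\end{proof}

We pass from local to integer solutions by a theorem of Parsell, Prendiville and Wooley. Let $\Phi_1,\dots,\Phi_r\in\ZZ[w_1,\dots,w_n]$ be linearly independent forms of positive degree, the largest degree being $K\geqslant2$. Suppose that they are \emph{translation-dilation invariant}: each $\Phi_j(w+w')-\Phi_j(w)$ is a $\ZZ[w']$-linear combination of $1,\Phi_1(w),\dots,\Phi_{j-1}(w)$. Let $\sigma\geqslant2r(K+1)+1$. By \cite[Theorem 11.1]{PPW}, if the system
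\begin{equation}\label{eq:ppw}
\Phi_j(w^{(1)})+\dots+\Phi_j(w^{(\sigma)})=0,\qquad1\leqslant j\leqslant r,
\end{equation}
has a nonsingular solution over $\RR$ and over every $\QQ_p$, then it has infinitely many integer solutions.

\begin{proof}[Proof of Theorem \ref{thm:3}(ii)]
Let the $\Phi_j$ be the coordinates of $(w_1+w_2\omega+\dots+w_n\omega^{n-1})^k$ in the basis $1,\omega,\dots,\omega^{n-1}$, for $k=1,\dots,K$, ordered by degree. There are $r=nK$ of them. They are translation-dilation invariant by the binomial theorem. They are linearly independent, because the differential of $z\mapsto z^k$ at $z=1$ is invertible. The system \eqref{eq:ppw} says that $p_1(z)=\dots=p_K(z)=0$ for $z\in\ZZ[\omega]^\sigma$.

Take $\sigma=\lfloor2nK^5\,2^{K/(2^n-1)}\rfloor$, which exceeds $2r(K+1)$. The good lists of Lemma \ref{lem:local}, padded with zeros, are local solutions. They are nonsingular, since the differential of $(p_1,\dots,p_K)$ has an invertible maximal minor and is therefore surjective. Hence there is a nonzero solution $z\in\ZZ[\omega]^\sigma$.

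Let the rows of $A$ be the coordinate vectors of the $n\sigma\leqslant m$ numbers $\omega^iz_j$, where $0\leqslant i<n$, followed by zero rows. These numbers span $F$, so $A$ has rank $n$. For $\xi=(1,\omega,\dots,\omega^{n-1})$ and $1\leqslant k\leqslant K$ we have $p_k(A\xi)=\sum_i\omega^{ik}p_k(z)=0$. Thus every point of the line $\CC\xi$ is a root of $Q_K^{0,0}$ for $y=0$.
\end{proof}

\section{Algorithms}\label{sec:alg}

\subsection{The deterministic algorithm}

We use a variant of the eigenvalue method for polynomial systems \cite[Chapters 2 and 3]{CLO}.

\begin{lemma}\label{lem:solve}
Let $g_1,\dots,g_N$ be as in Section \ref{sec:zero}, with no root at infinity and with integer coefficients of at most $\Lambda$ bits. Their common rational roots can be computed in time polynomial in $(d+1)^n$, $N$ and $\Lambda$.
\end{lemma}

\begin{proof}
Put $D=n(d-1)+1$. There are $(d+1)^{O(n)}$ monomials of degree at most $D$. By Lemma \ref{lem:bez} and linear algebra, we can write each monomial $x^\alpha$ of degree $D$ as $\sum_ih_i\bar g_i$, with rational forms $h_i$ of degree $D-d_i$. The polynomial $x^\alpha-\sum_ih_ig_i$ has degree less than $D$ and agrees with $x^\alpha$ at every root. This yields rational square matrices $M_1,\dots,M_n$ such that
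\[
M_j\,(\xi^\alpha)_{|\alpha|<D}=\xi_j\,(\xi^\alpha)_{|\alpha|<D}\qquad\text{for every root }\xi .
\]

Compute their rational eigenvalues by factoring the characteristic polynomials \cite{LLL}. For $j=1,\dots,n$ in turn, keep the tuples $(\xi_1,\dots,\xi_j)$ of eigenvalues for which $\bigcap_{i\leqslant j}\ker(M_i-\xi_i)\neq0$. These spaces are linearly independent for distinct tuples, whether or not the $M_i$ commute. So the number of tuples kept never exceeds the size of the matrices. Finally, substitute each surviving $n$-tuple into the $g_i$.
\end{proof}

The matrix $T_K$ may have too many maximal minors to list. We compress its rows by a device of Gabizon and Raz \cite{GR}.

\begin{algo}\label{alg:det}
The input is $A,y,b$, where every $m-a$ rows of $A$ have rank $n$.
\begin{enumerate}
\item Put $K=a+b+\gamma$ and compute $c_0,\dots,c_K$ from \eqref{eq:c}.
\item For all integers $1\leqslant i\leqslant n$ and $1\leqslant\tau\leqslant K(b+1)^2+1$, compute
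\[
g_{i,\tau}(x)=\det\Big(\sum_{a<k\leqslant K}\tau^{hk}x_i^{K-k}c_{k-j}(x)\Big)_{1\leqslant h\leqslant b+1,\ 0\leqslant j\leqslant b}.
\]
\item Find the common rational roots of the $g_{i,\tau}$ by Lemma \ref{lem:solve}.
\item Test each root $\xi$ by sorting $A\xi$ and $y$, and return the solutions.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem \ref{thm:2}(i)]
Every solution is rational, because its matched rows have rank $n$. It is a root of every $g_{i,\tau}$, because the matrix in step (2) is a left multiple of $T_K$.

The $g_{i,\tau}$ have degree at most $d=\sum_{j=0}^b(K-j)$. We check that they have no root at infinity. Let $\xi\in\CC^n$ have $\xi_i\neq0$. By \eqref{eq:full}, the polynomials
\[
\phi_j(Y)=\sum_{a<k\leqslant K}\xi_i^{K-k}\bar c_{k-j}(\xi)Y^k,\qquad0\leqslant j\leqslant b,
\]
are linearly independent. We have $\bar g_{i,\tau}(\xi)=\det(\phi_j(\tau^h))$. After invertible column operations the $\phi_j$ have increasing degrees. By the rearrangement inequality, the diagonal term of the determinant then has larger degree in $\tau$ than any other term. So the determinant is a nonzero polynomial in $\tau$ of degree at most $K(b+1)^2$, and it is nonzero at one of the chosen values of $\tau$.

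Step (1) consists of $m+s$ products of truncated series. Each takes $(K+1)^{O(n)}$ operations on integers of $O(KL)$ bits. Step (2) is done by interpolation on $\{0,\dots,d\}^n$. Steps (2) and (3) take time $K^{O(n)}L^{O(1)}$, and step (4) tests at most $d^n$ points. Since $K\leqslant2(a+\gamma)$, the bound follows.
\end{proof}

By Remark \ref{rem:affine}, the algorithm and its analysis also apply when the $\ell_i$ have constant terms.

\subsection{The randomized algorithm}

To reach the exponent $n$, we guess $\xi$ modulo a small random prime, in the spirit of Karp--Rabin fingerprinting \cite{KR}. The guess splits the rows and the entries of $y$ into residue classes. In the class of a given entry $u$ of $y$, all errors are likely to have the value $u$ itself. Such errors can be repaired by adjusting the multiplicity of $u$, which leaves a problem with complete data.

A \emph{flat} is a nonempty affine subspace of $\CC^n$ defined by equations of the form $\ell_i(x)=y_j$. The whole space counts as a flat. At most $n$ equations are needed, so there are at most $(ms+1)^n\leqslant2^{2nL}$ flats.

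We regard $y$ and $A\xi$ as multisets and write $\setminus$ for multiset difference. Thus $\xi$ is a solution if and only if $|y\setminus A\xi|\leqslant b$. For a flat $X$, let $A(X)$ be the multiset of values of those $\ell_i$ that are constant on $X$. If $|y\setminus A(X)|\leqslant b$, then $X$ consists of solutions. Conversely, the smallest flat containing a solution satisfies this inequality. Hence the solution set is a union of flats.

\begin{algo}\label{alg:rand}
Put $B=Cn^2L(a+1)(b+1)$ for a sufficiently large absolute integer constant $C$. Repeat the following $3nL$ times: choose $p$ uniformly among the first $2B$ primes, and call $\textsc{Search}(\varnothing,\CC^n)$ for every $\bar x\in\FF_p^n$.

For a set $E$ of values occurring in $y$ and a flat $G$, the procedure $\textsc{Search}(E,G)$ is as follows.
\begin{enumerate}
\item Let $X$ be the flat defined by all equations $\ell_i=u$, with $u\in E$, that hold identically on $G$. If $|y\setminus A(X)|\leqslant b$, output $X$ and return.
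\item Let $u$ be the least value that occurs in $y\setminus A(X)$ and is not in $E$. Return if there is none.
\item Put $I=\{i:\ell_i(\bar x)\equiv u\bmod p\}$. If every $\ell_i$ with $i\in I$ is constant on $G$, call $\textsc{Search}(E\cup\{u\},G)$ and return.
\item Let $w$ consist of the entries of $y$ that are congruent to $u$ modulo $p$ and different from $u$. Return if there are more than $|I|$ of them. Otherwise pad $w$ with copies of $u$ to length $|I|$.
\item Compute the set of $x\in G$ for which $(\ell_i(x))_{i\in I}$ is a permutation of $w$. It is a disjoint union of flats $G'$, on each of which all $\ell_i$ with $i\in I$ are constant. Call $\textsc{Search}(E\cup\{u\},G')$ for each $G'$.
\end{enumerate}
\end{algo}

Step (5) is carried out by Algorithm \ref{alg:det}. Let $r\geqslant1$ be the rank of the linear parts of the $\ell_i|_G$ with $i\in I$. Choose $r$ of these functions with independent linear parts as coordinates. The others are affine functions of the chosen ones. By Cramer's rule their coefficients have $O(nL)$ bits over a common denominator, which we clear. This is a problem of rank $r$ in $r$ variables with $a=b=0$. By Theorem \ref{thm:1} and Remark \ref{rem:affine}, it yields at most $\gamma^r$ flats $G'$, each of codimension $r$ in $G$.

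\begin{lemma}\label{lem:half}
Let $Z$ be a flat consisting of solutions. With probability at least $1/2$, one repetition of Algorithm \ref{alg:rand} outputs a flat containing $Z$.
\end{lemma}

\begin{proof}
Choose a rational point $\xi\in Z$ that satisfies no equation $\ell_i=y_j$ except those holding on all of $Z$. At most $ms$ hyperplanes must be avoided, so we may take the free coordinates of $\xi$ in $\{0,\dots,ms\}$. By Cramer's rule, the coordinates of $\xi$ then have $O(nL)$ bits over a common denominator. Every flat containing $\xi$ contains $Z$.

We first define a sequence of values that depends on $\xi$ but not on $p$. Put $E_0=\varnothing$. Given $E_t$, let $X_t$ be the flat defined by the equations $\ell_i=\ell_i(\xi)$ for all $i$ with $\ell_i(\xi)\in E_t$. Each value in $E_t$ has the same multiplicity in $A(X_t)$ as in $A\xi$. Hence at most $b$ elements of $y\setminus A(X_t)$ have their value in $E_t$. If $|y\setminus A(X_t)|\leqslant b$, we stop. Otherwise there is a least value $u_{t+1}\notin E_t$ occurring in $y\setminus A(X_t)$, and we put $E_{t+1}=E_t\cup\{u_{t+1}\}$.

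If $X_{t+1}=X_t$, then $u_{t+1}$ occurs in $y\setminus A(X_{t+1})$, and hence in $y\setminus A\xi$. This happens at most $b$ times. At every other step the dimension drops. So the sequence stops after at most $n+b$ steps.

Call a number \emph{faulty} if its multiplicities in $A\xi$ and in $y$ differ. There are at most $a+b\leqslant2a$ faulty numbers. Call $p$ \emph{bad} if it divides the denominator of $\xi$, or the numerator of a nonzero difference between some $u_t$ and a faulty number. These integers have $O(nL)$ bits, and there are at most $2a(n+b)+1$ of them. Thus there are at most $B$ bad primes, and $p$ is not bad with probability at least $1/2$.

Suppose that $p$ is not bad, and take $\bar x=\xi\bmod p$. We show by induction on $t$ that the algorithm calls $\textsc{Search}(E_t,G_t)$ for some flat $G_t\ni\xi$ on which every $\ell_i$ with $\ell_i(\xi)\in E_t$ is constant. This holds for $t=0$. In such a call, step (1) computes $X_t$. If the sequence has not stopped, step (2) selects $u=u_{t+1}$.

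The set $I$ contains every $i$ with $\ell_i(\xi)=u$. If the condition in step (3) holds, we take $G_{t+1}=G_t$. Otherwise, note that no number congruent to $u$ and different from $u$ is faulty. Therefore step (4) does not return, and $(\ell_i(\xi))_{i\in I}$ is a permutation of $w$. We take for $G_{t+1}$ the flat $G'$ containing $\xi$. This completes the induction. At the last index $t$, the algorithm outputs $X_t$, which contains $\xi$ and hence $Z$.
\end{proof}

\subsection{Computational complexity analysis}

\begin{proof}[Proof of Theorem \ref{thm:2}(ii)]
By the test in step (1), every flat in the output consists of solutions. By Lemma \ref{lem:half} and a union bound over flats, the output covers all solutions except with probability at most $2^{2nL}2^{-3nL}\leqslant2^{-L}$.

Fix $p$ and $\bar x$. A call either has a single child with the same $G$, or has at most $\gamma^r$ children in which $\dim G$ drops by $r$. So the recursion tree has at most $\gamma^n$ leaves. Every path has length at most $s$, because $E$ grows at each call. Along a path the flats $X$ and $G$ decrease, so they change at most $2n$ times in total.

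At the root and after each change, we compute three sorted tables: the multiset $y\setminus A(X)$, the residues $\ell_i(\bar x)$ of the rows not constant on $G$, and the values of the rows constant on $G$ but not on $X$. With these tables, a call that passes to its child without changing $X$ or $G$ needs only a constant number of look-ups. Computing the tables and executing steps (4) and (5) takes time $m\gamma^{O(n)}L^{O(1)}$, by part (i). Hence the whole tree takes time $m\gamma^{O(n)}L^{O(1)}$.

Finally, $\gamma=O(2^nL)$, $p=O(B\log B)$ and $\log B=O(L)$. So the number of vectors $\bar x$ is at most $(a+1)^n(b+1)^n(nL)^{O(n)}$, and the stated bound follows.
\end{proof}

By Theorem \ref{thm:3}(i), the output alone can have size $(a+1)^n(b+1)^n/n!$. Deciding whether a solution exists is not much easier. The randomized Strong Exponential Time Hypothesis \cite{IP} asserts that there is no $\delta>0$ such that, for every $k$, satisfiability of $k$-CNF formulas in $\nu$ variables has a bounded-error algorithm running in time $O(2^{(1-\delta)\nu})$. The reduction below uses the splitting of variables into blocks of P\u{a}tra\c{s}cu and Williams \cite{PW}.

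\begin{proposition}\label{prop:seth}
Assume the randomized Strong Exponential Time Hypothesis, and fix $n\geqslant3$ and $0<\varepsilon<1$. No bounded-error algorithm decides, for all integer inputs with $b=0$, whether a solution exists in time $m^{n-1-\varepsilon}L^{O(1)}$. In particular, none does so in time $(a+1)^{n-2-\varepsilon}\,m\,L^{O(1)}$.
\end{proposition}

\begin{proof}
Take a CNF formula with $\nu$ variables and $M$ nonempty clauses. Repeat each clause $n$ times, and number the copies $g=1,\dots,nM$. Adding unused variables if necessary, split the variables into $n-1$ equal blocks. Identify the assignments to a block with $\{0,\dots,N-1\}$, where $N=2^{\lceil\nu/(n-1)\rceil}$. Put $h_g=2^gN$.

Whenever the assignment $u$ to block $j$ satisfies clause $g$, include the row
\[
x_j+(h_g-u)x_n .
\]
Let $W$ be one more than the number of these rows, and add $W$ copies of the row $x_n$. Let $y$ consist of $h_1,\dots,h_{nM}$ and $W$ copies of $1$. Then $s\leqslant m=O(MN)$ and $L=O(M+\nu)$. A satisfying assignment gives a solution with $x_n=1$.

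Conversely, let $x$ be a solution. One of the $W$ ones must be matched with a row $x_n$, so $x_n=1$. Each $h_{g'}$ is then matched with a row indexed by some $(g,j,u)$, which means that
\[
x_j=u+(2^{g'}-2^g)N .
\]
The value $x_j$ determines $u$ and $2^{g'}-2^g$. If this difference is nonzero, it also determines $g'$. Hence at most $n-1$ of the entries $h_{g'}$ are matched with $g\neq g'$. So every clause has a copy that is matched with $g=g'$, and then $x_j=u$ satisfies it. Give block $j$ the assignment $x_j$ if $x_j\in\{0,\dots,N-1\}$, and any assignment otherwise. This satisfies the formula.

An algorithm as in the statement would therefore decide satisfiability in time $2^{(1-\varepsilon/(n-1))\nu}(M+\nu)^{O(1)}$, contrary to the hypothesis. The last assertion follows from $a+1\leqslant m$.
\end{proof}

\section{Conclusion}

We have extended the power sum method to unlabeled sensing with $a$ missing entries and $b\leqslant a$ outliers. For every rational matrix in which any $m-a$ rows have rank $n$, the first $a+b+O(2^n\log m)$ power sums leave finitely many candidates. For fixed $n$ and $a\geqslant\log m$, the worst-case number of solutions has order $a^n(b+1)^n$. For integer data of polylogarithmic bit size, they can be found with high probability in time $m$ times this quantity, up to logarithmic factors.

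Three questions remain. First, our bounds depend on $n$ as $2^{O(n^2)}$, whereas generic complete instances lead to only $n!$ roots. Theorem \ref{thm:3}(ii) shows that the factor $2^n$ is needed in the number of power sums, but it does not exclude a better bound on the number of solutions. Second, we do not know how to combine the exponent $n$ of Algorithm \ref{alg:rand} with the polynomial dependence on $L$ of Algorithm \ref{alg:det}. Third, the matched entries must be exact, and our arguments give no guarantee when all entries carry small noise.

\end{document}
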